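# Duality and optimality conditions for strong vectorial bilevel programming problems: a dichotomy via faithful convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong bilevel programming problems with jointly convex data, in which the leader decides in a compact convex set and the follower chooses a Pareto efficient point of a polytope cut by convex inequalities. Both levels may be vectorial. Let the lower level data range over a class of convex functions that contains the affine functions and is closed under sums and bounded countable mixtures of affine substitutions. We prove that only two cases occur. If all members of the class are faithfully convex, then regularization and conjugate duality yield the scalarized optimal values and sequential necessary and sufficient conditions for proper efficiency, with no constraint qualification. Otherwise the optimal value is not a Borel function of the data, no Borel dual problem is always gap free, and no Borel multiplier rule is both necessary for global optimality and sufficient for local optimality. A Denjoy–Carleman class falls under the first case exactly when it is quasi-analytic. For a scalar lower level with arbitrary convex data and no Slater condition, exact Borel optimality conditions exist if and only if the leader's set has at most countably many extreme points.

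*2020 Mathematics Subject Classification.* 91A65, 90C29, 90C31, 90C46, 03E15.

*Key words and phrases.* Bilevel programming, multiobjective programming, conjugate duality, faithful convexity, analytic sets.

## 1. Introduction

This paper deals with the strong (optimistic) bilevel programming problem

$$(S)\qquad \mathrm{v}-\min_{x\in X,\ y\in\mathcal M(x)}F(x,y),$$

where $\mathcal M(x)$ is the set of Pareto efficient solutions of the lower level problem

$$\mathcal P(x)\qquad \mathrm{v}-\min_{z\in Y,\ g(x,z)\le0}f(x,z).$$

The maps $F,f,g$ go from $\mathbb R^p\times\mathbb R^q$ to $\mathbb R^k,\mathbb R^r,\mathbb R^m$ and have convex components. The set $X$ is nonempty, compact and convex, $Y$ is a polytope, and $\mathcal P(x)$ is feasible for each $x\in X$. We allow $k=1$, $r=1$ and $m=0$.

For $r=1$, Aboussoror, Adly and Saissi [2] treat $(S)$ by regularization, scalarization and the Fenchel–Lagrange duality of [9], continuing their scalar study [1]. They propose as the next step the case of two vectorial levels. We ask for which data a duality theory of this kind can exist. We begin with the related work.

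In [8], Bonnel and Morgan penalize a vectorial lower level, and in [11], Dempe, Gadhi and Zemkoho scalarize it to derive necessary conditions. Both papers use weakly efficient responses. In [17], Lafhim and Zemkoho derive necessary conditions for two vectorial levels from a value function reformulation. In [14], Hoff and Mehlitz examine the difficulties that arise because the graph of the efficiency map need not be closed. In [5], Benson and Sun give conditions under which a single efficient set is closed. In [3], Bank et al. prove lower semicontinuity of systems of weakly analytic convex inequalities with respect to the right-hand side. In [6], Bolte, Le, Pauwels and Vaiter realize lower semicontinuous functions as value functions of smooth scalar bilevel problems, and observe that non-Borel sets can appear. Joint convexity is not imposed there. The closest precedents of our positive and negative results are [3] and [6], respectively.

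Our answer involves Rockafellar's *faithfully convex* functions [20], which are affine on a segment only if they are affine on the whole line through it. Let $f$ and $g$ range over a class $\mathcal C$ with the closure properties of Definition 2.3. The main result, Theorem 7.3, is the following alternative.

- If all members of $\mathcal C$ are faithfully convex, the scheme of [2] can be carried out for two vectorial levels without a constraint qualification. Properly efficient solutions exist, and one sequence of subdifferential conditions is both necessary and sufficient for proper efficiency.
- If one member of $\mathcal C$ is not faithfully convex, then along a continuous path of problems the parameters at which a fixed point fails to be optimal can form any analytic subset of $[0,1]$. Consequently no regularization, dual problem or multiplier rule that depends on the data in a Borel way is exact on the class.

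Real analytic convex data fall under the first case. The $C^\infty$ convex data, and expectations of the hinge or Huber loss, fall under the second. With $C^\infty$ data, the failure occurs for one leader variable, two follower criteria and an affine upper level, even under the Slater condition. It also occurs in the classical problem of optimizing over an efficient set [18] with three criteria. For the problem of [2] itself, with arbitrary convex data and no Slater condition, Theorem 7.4 shows that exact Borel optimality conditions exist precisely when $X$ has at most countably many extreme points.

The first case combines the scheme of [2] with an argument from [3]. The principal novelty is the converse.

Section 2 collects the preliminaries. Section 3 regularizes $(S)$ and proves stability. Section 4 decomposes the regularized problem into convex subproblems, and Section 5 derives duality and optimality conditions. Section 6 encodes analytic sets by lower level problems. Section 7 proves the two characterizations and applies the first to smoothness classes and to sampling.

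## 2. Preliminaries

We write $\psi_A$ for the indicator function of $A$ in the sense of convex analysis, $h^*$ for the conjugate of $h$, and $h_A^*=(h+\psi_A)^*$. For $e\ge0$, the relation $a\in\partial_eh(w)$ means that $h(w)+h^*(a)-\langle a,w\rangle\le e$. Inequalities between vectors are componentwise.

**Definition 2.1** ([20]). A convex function $h:\mathbb R^n\to\mathbb R$ is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line containing that segment.

**Lemma 2.2.** *If a faithfully convex function $h$ is constant on $[w_0,w_0+d]$, then $h(w+td)=h(w)$ for all $w\in\mathbb R^n$ and $t\in\mathbb R$.*

*Proof.* The function $h$ is constant on $w_0+\mathbb Rd$. For $0<\eta<1$, convexity gives
$$h(w+td)\le(1-\eta)\,h\Big(\frac{w-\eta w_0}{1-\eta}\Big)+\eta\, h\Big(w_0+\frac t\eta d\Big).$$
Letting $\eta\to0$ gives $h(w+td)\le h(w)$. For the reverse inequality, replace $(w,t)$ by $(w+td,-t)$. □

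**Definition 2.3.** A class $\mathcal C$ of finite convex functions on the spaces $\mathbb R^n$, $n\ge1$, is *admissible* if the following hold.

i) It contains all affine functions, and the sum of any two members defined on the same space.

ii) It contains $\sum_j\pi_j\,h\circ T_j$ whenever $h\in\mathcal C$ is defined on $\mathbb R^n$, the affine maps $T_j:\mathbb R^N\to\mathbb R^n$ have uniformly bounded coefficients, and the numbers $\pi_j\ge0$ are summable.

Property ii) includes positive multiples and affine substitutions. Examples are the classes of all convex functions, of $C^\infty$ convex functions and of real analytic convex functions.

**Definition 2.4.** Consider the minimization of $F$ on a set $E$. A point $\bar w\in E$ is *efficient* if $w\in E$ and $F(w)\le F(\bar w)$ imply $F(w)=F(\bar w)$. It is *locally weakly efficient* if, in some neighborhood of $\bar w$, no point of $E$ strictly improves all components of $F$.

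It is *properly efficient* [12] if there is $M>0$ with the following property. Whenever $w\in E$ and $z=F(w)-F(\bar w)$ has a component $z_i<0$, it has a component $z_j>0$ with $|z_i|\le Mz_j$.

For $0<\rho\le1/k$, put $\Lambda_\rho=\{\lambda\in\mathbb R^k:\ \sum_i\lambda_i=1,\ \lambda_i\ge\rho\}$ and
$$\sigma_\rho(z)=\max_{\lambda\in\Lambda_\rho}\langle\lambda,z\rangle=\rho\sum_iz_i+(1-k\rho)\max_iz_i .$$
We call $\bar w\in E$ *$\rho$-efficient* if $\sigma_\rho(F(w)-F(\bar w))\ge0$ for all $w\in E$. This property persists when $\rho$ decreases. The next lemma is a form of the scalarization in [10].

**Lemma 2.5.** *A point is properly efficient if and only if it is $\rho$-efficient for some $\rho$.*

*Proof.* Let $z=F(w)-F(\bar w)$ have a negative component $z_i$; otherwise there is nothing to check. If $\langle\lambda,z\rangle\ge0$ for some $\lambda\in\Lambda_\rho$, then $\rho|z_i|\le\max_jz_j$, so $M=1/\rho$ works. Conversely, proper efficiency gives $\max_jz_j>0$ and $\sigma_\rho(z)\ge(1-k\rho-k\rho M)\max_jz_j$. This is nonnegative for $\rho\le1/(k+kM)$. □

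A subset of a Polish space is *analytic* if it is the projection of a Borel subset of the product with another Polish space.

**Theorem 2.6** ([16, Sections 6 and 14]).

i) *There is an analytic subset of $[0,1]$ that is not Borel. The complement of such a set is not analytic.*

ii) *Every analytic subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]\times\{0,1\}^{\mathbb N}$.*

iii) *Every uncountable $G_\delta$ subset of $\mathbb R^n$ contains a homeomorphic copy of $\{0,1\}^{\mathbb N}$.*

We also use the minimax theorem [21] in the following form. The supremum over a compact convex set and the infimum over a convex set can be interchanged for a continuous function that is concave in the first variable and convex in the second.

## 3. Regularization and stability results

Put
$$Z(x)=\{y\in Y:\ g(x,y)\le0\},\qquad K=\{(x,y):\ x\in X,\ y\in Z(x)\}.$$
All problems in this paper satisfy

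$(\mathcal H)$ $\quad Z(x)\neq\emptyset$ for all $x\in X$.

By the *Slater condition* we mean that each $x\in X$ admits $y\in Y$ with $g_j(x,y)<0$ for all $j$. It is not assumed unless stated.

For $(x,y)\in K$, consider the value of Benson's efficiency test [4],
$$\theta(x,y)=\max\Big\{\sum_{i=1}^r\big(f_i(x,y)-f_i(x,z)\big):\ z\in Z(x),\ f(x,z)\le f(x,y)\Big\}.\tag{3.1}$$
Every maximizer belongs to $\mathcal M(x)$. Moreover $\theta(x,y)\ge0$, with equality exactly when $y\in\mathcal M(x)$. For $\epsilon>0$, the regularized problem is
$$(S_\epsilon)\qquad\mathrm v-\min_{w\in\mathrm{Gr}(\mathcal M_\epsilon)}F(w),\qquad \mathrm{Gr}(\mathcal M_\epsilon)=\{w\in K:\ \theta(w)\le\epsilon\}.$$
For $r=1$ this is the regularization used in [2]. We denote the feasible set of $(S)$ by $\mathrm{Gr}(\mathcal M)$ and fix a sequence $\epsilon_n\searrow0$. The scalarized optimal value is
$$\mathrm{val}_\rho(F,f,g)=\inf\{\sigma_\rho(F(w)):\ w\in\mathrm{Gr}(\mathcal M)\}.$$
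For $k=1$ it is the ordinary optimal value.

For a function $h$ on $\mathbb R^p\times\mathbb R^q$, let $L(h)$ be the subspace of those $d\in\mathbb R^q$ such that $h(x,y+td)=h(x,y)$ for all $x,y,t$. The next lemma adapts the argument of [3] to varying functions.

**Lemma 3.1.** *Let $h$ be faithfully convex, and let $h^n\to h$ locally uniformly with $L(h)\subset L(h^n)$. Suppose that $(x_n,y_n)\to(x,y)$, $c_n\to c$, $h^n(x_n,y_n)\le c_n$ and $h(x,z)\le c$. Then, for each $\tau\in(0,1)$,*
$$h^n\big(x_n,y_n+\tau(z-y)\big)\le c_n\quad\text{for all large }n.$$

*Proof.* The convex function $t\mapsto h(x,y+t(z-y))$ is at most $c$ on $[0,1]$. If its value at $\tau$ is less than $c$, the claim follows from the convergence. Otherwise it is constant on $[0,1]$. Lemma 2.2 then gives $z-y\in L(h)\subset L(h^n)$, so the left side equals $h^n(x_n,y_n)$. □

**Theorem 3.2.** *Let convex data $(f^n,g^n)$ satisfying $(\mathcal H)$ converge locally uniformly to $(f,g)$. Assume that each component $h$ of $(f,g)$ is faithfully convex, and that the corresponding components $h^n$ satisfy $L(h)\subset L(h^n)$. Let $Z^n,\theta^n,\mathcal M^n$ refer to $(f^n,g^n)$, and let $x_n\to x$ in $X$.*

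i) *If $y_n\in Z^n(x_n)$ and $y_n\to y$, then $y\in Z(x)$ and $\liminf_n\theta^n(x_n,y_n)\ge\theta(x,y)$.*

ii) *If $y\in\mathcal M(x)$, then $\mathrm{dist}(y,\mathcal M^n(x_n))\to0$.*

iii) *$\mathrm{val}_\rho(F,f^n,g^n)\to\mathrm{val}_\rho(F,f,g)$.*

*Proof.* By the constraints we mean the $g_j$ and the finitely many affine functions defining $Y$. We apply Lemma 3.1 to them with $c_n=0$.

i) Clearly $y\in Z(x)$. Let $z$ attain (3.1) and let $\tau\in(0,1)$. Apply Lemma 3.1 to the constraints, and to each $f_i$ with $c_n=f_i^n(x_n,y_n)$. For large $n$, the point $y_n+\tau(z-y)$ is then feasible in the definition of $\theta^n(x_n,y_n)$. Hence
$$\liminf_n\theta^n(x_n,y_n)\ge\sum_i\big(f_i(x,y)-f_i(x,y+\tau(z-y))\big)\ge\tau\,\theta(x,y).$$
Let $\tau\to1$.

ii) It suffices to prove the claim along some subsequence of any given subsequence, so we extract freely. Choose $y_n'\in Z^n(x_n)$ converging to some $y'$. By Lemma 3.1, $y_n'+\tau(y-y')\in Z^n(x_n)$ for each $\tau\in(0,1)$ and large $n$. Thus there are $y_n\in Z^n(x_n)$ with $y_n\to y$.

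Choose $z_n\in\mathcal M^n(x_n)$ with $f^n(x_n,z_n)\le f^n(x_n,y_n)$, and assume that $z_n\to z$. Then $z\in Z(x)$ and $f(x,z)\le f(x,y)$. Equality holds because $y$ is efficient.

Now apply Lemma 3.1 with base points $z_n$ and target $y$. For large $n$, the point $z_n+\tau(y-z)$ lies in $Z^n(x_n)$ and is no worse than $z_n$ in any criterion. It is therefore efficient. These points converge to $z+\tau(y-z)$, and $\tau$ is arbitrarily close to $1$.

iii) By i), accumulation points of sequences $w_n\in\mathrm{Gr}(\mathcal M^n)$ lie in $\mathrm{Gr}(\mathcal M)$. By ii), every point of $\mathrm{Gr}(\mathcal M)$ is the limit of such a sequence. The claim follows since $X\times Y$ is compact and $F$ is continuous. □

**Corollary 3.3.** *If the components of $f$ and $g$ are faithfully convex, then*

$(\mathcal L)$ $\quad\theta$ *is lower semicontinuous on $K$.*

*Proof.* Apply Theorem 3.2 i) to constant data. □

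Property $(\mathcal L)$ also holds for arbitrary convex data when $r=1$ and the Slater condition is satisfied. In that case $\theta=f-v$, where $v(x)=\min_{y\in Z(x)}f(x,y)$ is convex and finite near $X$, hence continuous.

Under $(\mathcal L)$, the sets $\mathrm{Gr}(\mathcal M_{\epsilon_n})$ are compact and decrease to $\mathrm{Gr}(\mathcal M)$.

**Theorem 3.4.** *Assume $(\mathcal L)$. Then $(S)$ has a properly efficient solution. For fixed $\rho$, every accumulation point of $\rho$-efficient solutions $w_n$ of $(S_{\epsilon_n})$ is a $\rho$-efficient solution of $(S)$.*

*Proof.* A minimizer of $\sum_iF_i$ on the nonempty compact set $\mathrm{Gr}(\mathcal M)$ is $1/k$-efficient. An accumulation point of $(w_n)$ lies in $\mathrm{Gr}(\mathcal M)$ by $(\mathcal L)$. For each $w\in\mathrm{Gr}(\mathcal M)$, we may pass to the limit in $\sigma_\rho(F(w)-F(w_n))\ge0$. □

**Remark 3.5.** A common $\rho$ is needed, although no such hypothesis appears in [2, Theorem 3.4]. Take $X=Y=[0,1]$, $f=y$, $g=-1$ and $F=(x^2,-x)$. The point $(1/n,0)$ minimizes $F_1+\frac2nF_2$, so it is properly efficient for $(S_{\epsilon_n})$. Its limit is not properly efficient for $(S)$. We do not use that theorem.

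## 4. Decomposition of the regularized problem $(S_\epsilon)$

In [2], the convex subproblems are indexed by a vector $x^*\in\mathbb R^p$. Here we add weights for the follower's criteria. Let $\Omega$ be the set of rational points $\omega=(\mu,x^*)$ of $[1,\infty)^r\times\mathbb R^p$. Put
$$\Delta_\omega(x,y)=\langle\mu,f(x,y)\rangle-\langle x^*,x\rangle+\langle\mu,f\rangle_K^*(x^*,0),\qquad \mathcal A^\epsilon_\omega=\{w\in K:\ \Delta_\omega(w)\le\epsilon\}.$$
The function $\Delta_\omega$ is convex and $\min_K\Delta_\omega=0$. Hence $\mathcal A_\omega^\epsilon$ is nonempty, compact and convex.

**Proposition 4.1.** *For arbitrary convex data, $\theta=\inf_{\omega\in\Omega}\Delta_\omega$ on $K$.*

*Proof.* Fix $w=(x,y)\in K$. For $w'=(x',z)\in K$ and $(\mu,x^*)\in[1,\infty)^r\times\mathbb R^p$, consider
$$\langle\mu,f(w)-f(w')\rangle+\langle x^*,x'-x\rangle.$$
Its maximum over $w'$ is $\Delta_{(\mu,x^*)}(w)$. Its infimum over $(\mu,x^*)$ is $\sum_i(f_i(w)-f_i(w'))$ if $x'=x$ and $f(w')\le f(w)$, and is $-\infty$ otherwise. The minimax theorem gives the formula with real indices. Rational indices suffice because $\Delta_\omega(w)$ is continuous in $\omega$. □

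**Proposition 4.2.** *For every $n$,*
$$\mathrm{Gr}(\mathcal M)\subset\bigcup_{\omega\in\Omega}\mathcal A_\omega^{\epsilon_n}\subset\mathrm{Gr}(\mathcal M_{\epsilon_n}).\tag{4.1}$$
*Under $(\mathcal L)$, this remains true with $\Omega$ replaced by a finite subset $\Omega_n$ that does not depend on $F$.*

*Proof.* The inclusions follow from Proposition 4.1, which also shows that the open sets $\{\Delta_\omega<\epsilon_n\}$ cover $\mathrm{Gr}(\mathcal M)$. Under $(\mathcal L)$ this set is compact. □

## 5. Duality and optimality conditions for problem $(S)$

The scalarized convex subproblem and its Fenchel–Lagrange dual (compare [2, 9]) are
$$(S^s_{\epsilon,\omega})\qquad\min_{w\in\mathcal A^\epsilon_\omega}\sigma_\rho(F(w)),$$
$$(\mathcal D^s_{\epsilon,\omega})\qquad\max_{\substack{\lambda\in\Lambda_\rho,\ \alpha\ge0\\ a_1,\dots,a_k\in\mathbb R^{p+q}}}\Big\{-\sum_j\lambda_jF_j^*(a_j)-(\alpha\Delta_\omega)_K^*\Big(-\sum_j\lambda_ja_j\Big)-\alpha\epsilon\Big\}.$$

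**Proposition 5.1.** *For arbitrary convex data, both problems have solutions and their values are equal.*

*Proof.* The primal minimum is attained by compactness, and Fenchel's inequality gives weak duality. By the minimax theorem, the primal value equals $\min_{\mathcal A^\epsilon_\omega}\langle\lambda,F\rangle$ for some $\lambda\in\Lambda_\rho$.

Since $\min_K\Delta_\omega=0<\epsilon$, the constraint $\Delta_\omega\le\epsilon$ holds strictly at a relative interior point of $K$. By [19, Theorem 28.2], there is $\alpha\ge0$ for which the primal value equals
$$\min_K\big(\langle\lambda,F\rangle+\alpha\Delta_\omega-\alpha\epsilon\big).$$
At a minimizer $\hat w$, the sum rule [19, Theorem 23.8] provides $a_j\in\partial F_j(\hat w)$ with $-\sum_j\lambda_ja_j\in\partial(\alpha\Delta_\omega+\psi_K)(\hat w)$. For this choice all the Fenchel inequalities at $\hat w$ are equalities, so the dual objective equals the primal value. □

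Let $d_{n,\omega}$ denote the common value for $\epsilon=\epsilon_n$. It is nondecreasing in $n$. Put
$$V_\rho(F,f,g)=\lim_{n\to\infty}\ \inf_{\omega\in\Omega}d_{n,\omega}.$$

**Theorem 5.2** (Duality). *Assume $(\mathcal L)$, which holds in particular when $f$ and $g$ have faithfully convex components. Then*
$$\mathrm{val}_\rho(F,f,g)=V_\rho(F,f,g)=\lim_{n\to\infty}\ \min_{\omega\in\Omega_n}d_{n,\omega}.$$

*Proof.* By Proposition 4.2, both $\inf_\Omega d_{n,\omega}$ and $\min_{\Omega_n}d_{n,\omega}$ lie between the minimum of $\sigma_\rho\circ F$ on $\mathrm{Gr}(\mathcal M_{\epsilon_n})$ and $\mathrm{val}_\rho$. These minima tend to $\mathrm{val}_\rho$, because the compact sets $\mathrm{Gr}(\mathcal M_{\epsilon_n})$ decrease to $\mathrm{Gr}(\mathcal M)$. □

The following conditions use approximate subdifferentials, as do the global conditions of [13] in d.c. programming.

**Theorem 5.3** (Necessary and sufficient optimality conditions). *Assume $(\mathcal L)$. A feasible point $\bar w$ is properly efficient for $(S)$ if and only if there are $\rho$ and a sequence $\eta_n\to0$ with the following property. For every $n$ and every $\omega=(\mu,x^*)\in\Omega_n$, there exist $\lambda\in\Lambda_\rho$, $\alpha\ge0$, vectors $a_1,\dots,a_k$ and numbers $e_0,\dots,e_k\ge0$ such that*

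i) $a_j\in\partial_{e_j}F_j(\bar w)$ *for* $j=1,\dots,k$;

ii) $(\alpha x^*,0)-\sum_j\lambda_ja_j\in\partial_{e_0}\big(\alpha\langle\mu,f\rangle+\psi_K\big)(\bar w)$;

iii) $e_0+\sum_j\lambda_je_j\le\alpha\big(\Delta_\omega(\bar w)-\epsilon_n\big)+\eta_n$.

*The same equivalence holds with $\Omega$ in place of $\Omega_n$.*

*Proof.* Subtracting constants, we may assume that $F(\bar w)=0$. Put $a=\sum_j\lambda_ja_j$. The least numbers for which i) and ii) hold are
$$e_j=F_j^*(a_j)-\langle a_j,\bar w\rangle,\qquad e_0=\alpha\Delta_\omega(\bar w)+(\alpha\Delta_\omega)_K^*(-a)+\langle a,\bar w\rangle.$$
With these numbers, the dual objective equals $\alpha(\Delta_\omega(\bar w)-\epsilon_n)-e_0-\sum_j\lambda_je_j$. By Proposition 5.1, the system i)–iii) is therefore solvable exactly when $d_{n,\omega}\ge-\eta_n$. By Theorem 5.2, a suitable sequence $(\eta_n)$ exists exactly when $\mathrm{val}_\rho\ge0$. Lemma 2.5 completes the proof. □

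## 6. Lower level problems that encode analytic sets

Throughout this section, $\mathcal C$ is an admissible class with a member that is not faithfully convex. We write $\mathrm{ext}\,W$ for the set of extreme points of a compact convex set $W$. It is a $G_\delta$ set.

**Lemma 6.1.** *The class $\mathcal C$ contains a function $\chi:\mathbb R\to[0,\infty)$ that vanishes on $[-1,0]$ and is strictly increasing on $[0,\infty)$.*

*Proof.* Some member is affine on a nondegenerate segment but not on the line through it. Restrict it to this line and subtract the affine function that agrees with it on the segment. The result is nonnegative and convex. Its zero set is a closed nondegenerate interval other than $\mathbb R$. After an affine change of variable, this interval contains $[-1,0]$ and has right endpoint $0$. Convexity gives strict monotonicity on $[0,\infty)$. □

The next lemma describes a $G_\delta$ set of extreme points by countably many slices of $W$.

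**Lemma 6.2.** *Let $W\subset\mathbb R^n$ be compact and convex, let $C\subset\mathrm{ext}\,W$ be compact, and let $G\subset C$ be a nonempty $G_\delta$ set. There are affine functions $h_j$, nonnegative on $W$, and numbers $\delta_j>0$, $j\ge1$, such that*

i) $\inf_j(\delta_j+h_j(\xi))=0$ *for every* $\xi\in G$;

ii) *for every $\xi\in W\setminus G$, only finitely many $j$ satisfy $h_j(\xi)<1$.*

*Proof.* We first show that, for $\xi_0\in C$ and $R,\eta>0$, there is an affine function $h$ with
$$h(\xi)\ge\|\xi-\xi_0\|/R\quad\text{on }W,\qquad h(\xi_0)<\eta.\tag{6.1}$$
The convex hull of $\{(\xi,\|\xi-\xi_0\|/R):\xi\in W\}$ is compact. Since $\xi_0$ is extreme, its only point above $\xi_0$ is $(\xi_0,0)$. Separate this hull strictly from $(\xi_0,\eta)$. The separating hyperplane passes between $(\xi_0,0)$ and $(\xi_0,\eta)$, so it is the graph of an affine function satisfying (6.1).

Write $G=\bigcap_{\nu\ge1}U_\nu$, where the $U_\nu\subset\mathbb R^n$ are bounded, open and decreasing. For $i\ge0$, put
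$$d_\nu=\min\{1,\mathrm{dist}(\cdot,\mathbb R^n\setminus U_\nu)\},\qquad C_{\nu,i}=\{\xi\in C:\ 2^{-i-1}\le d_\nu(\xi)\le2^{-i}\}.$$
For fixed $\nu$, the compact sets $C_{\nu,i}$ cover $C\cap U_\nu$.

At each point of $C_{\nu,i}$, apply (6.1) with $R=2^{-i-2}$ and $\eta=1/\nu$. Keep finitely many of the resulting functions $h$, chosen so that the sets $\{h<1/\nu\}$ cover $C_{\nu,i}$. Attach to each the number $\delta=1/\nu$. Enumerate the pairs obtained for all $\nu$ and $i$.

If $\xi\in G$, then for each $\nu$ some pair satisfies $\delta_j+h_j(\xi)<2/\nu$. This proves i).

Let $\xi\in W\setminus G$, and suppose that $h_j(\xi)<1$ for a pair coming from $C_{\nu,i}$. By (6.1), $\xi$ is at distance less than $2^{-i-2}$ from $C_{\nu,i}$. Hence
$$2^{-i-2}<d_\nu(\xi)<2^{1-i}.$$
In particular $\xi\in U_\nu$, which holds for only finitely many $\nu$. For each such $\nu$, the inequalities allow only finitely many $i$. This proves ii). □

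**Proposition 6.3.** *Let $W$ and $G$ be as in Lemma 6.2. There is a nonnegative $H\in\mathcal C$ on $\mathbb R^n\times\mathbb R^2$, with $H(\xi,0,0)=0$ for $\xi\in W$, such that the problem*
$$\mathrm v-\min_{(u,s)\in[0,1]^2}\big(H(\xi,u,s),\,-u\big)\tag{6.2}$$
*has the following properties.*

i) *If $\xi\in G$, then $H(\xi,u,s)>0$ at all feasible points with $u>0$, and $(0,0)$ is efficient.*

ii) *If $\xi\in W\setminus G$, then every efficient solution has $s=1$.*

*Proof.* Add the pair $h_0=0$, $\delta_0=1/2$ to those of Lemma 6.2. For $j\ge0$, put
$$z_j(\xi,u,s)=u-\delta_j(1+s)-h_j(\xi).$$
Choose $c_j>0$ so small that the coefficients of $c_jz_j$ are at most $1$ in absolute value and $c_jz_j\ge-1$ on $W\times[0,1]^2$. Define
$$H=\sum_{j\ge0}2^{-j-1}\chi(c_jz_j)\in\mathcal C.\tag{6.3}$$
On $W\times[0,1]^2$, the $j$th term vanishes when $z_j\le0$ and increases strictly with $z_j$ when $z_j\ge0$. At $u=0$ all the $z_j$ are negative, so $H=0$ there.

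i) Let $\xi\in G$ and $u>0$. We have $z_j\ge u-2(\delta_j+h_j(\xi))$, which is positive for some $j$. Thus $H>0$. A point that is no worse than $(0,0)$ has $H=0$, hence $u=0$, and so has the same criterion values as $(0,0)$.

ii) Let $\xi\in W\setminus G$ and $s<1$. We show that $(u,s)$ is not efficient.

*Case 1: $H(\xi,u,s)>0$.* Some $z_j$ is positive. Raising $s$ to $1$ strictly decreases every $z_j$. It therefore strictly decreases $H$ and leaves $u$ unchanged.

*Case 2: $H(\xi,u,s)=0$.* All the $z_j$ are nonpositive. In particular, $z_0\le0$ gives $u\le(1+s)/2<1$. The set $J=\{j:h_j(\xi)<1\}$ is finite and contains $0$, so $\kappa=\min_{j\in J}\delta_j>0$.

For small $t>0$, the point $(u+\kappa t,s+t)$ lies in $[0,1]^2$. Passing to it does not increase $z_j$ for $j\in J$. For $j\notin J$, the function $z_j(\xi,\cdot)$ is negative on the whole square. Thus $H$ remains zero while $u$ increases strictly. □

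We call $(p,q,k,r,m,X,Y)$ the *format* of $(S)$. For a given format, let $\mathbb D$ be the set of all convex data $D=(F,f,g)$, with the topology of locally uniform convergence. It is a Polish space. Let $\mathbb D(\mathcal C)$ consist of the data that satisfy $(\mathcal H)$ and whose lower level components belong to $\mathcal C$.

**Theorem 6.4.** *Let $A\subset[0,1]$ be analytic and let $k\ge1$. Consider any one of the following formats:*

a) *$r=2$, $m=0$, $Y=[0,1]^2$, and $X$ has uncountably many extreme points;*

b) *$r=m=1$, with $X$ and $Y$ as in a);*

c) *$r=2$, $m=1$, $X=[0,1]$ and $Y=[0,2]\times[0,1]^2$;*

d) *$r=3$, $m=1$, there is no leader variable, and $Y=[0,1]\times[0,2]\times[0,1]^2$.*

*In c) and d), assume also that $\mathcal C$ contains $t\mapsto t^2$.*

*There are a continuous path $\beta\mapsto D_\beta$ from $[0,1]$ to $\mathbb D(\mathcal C)$ and a point $\bar w$, feasible for every $D_\beta$, with the following properties. The components of $F$ all equal one affine function $F_0$, independent of $\beta$, with $F_0(\bar w)=0$. Moreover:*

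i) *if $\beta\notin A$, then $\bar w$ minimizes $F_0$ on the feasible set;*

ii) *if $\beta\in A$, then $\bar w$ is a limit of feasible points at which $F_0<0$.*

*In particular, $A=\{\beta:\mathrm{val}_\rho(D_\beta)<0\}$. In a), c) and d), the Slater condition holds along the path.*

*Proof.* *Construction.* Let $X$ be as in a). By Theorem 2.6, $\mathrm{ext}\,X$ contains a Cantor set $C_0$. Let $x^0$ be a point of $C_0$ of largest norm. Put $\ell(x)=c\langle x^0,x^0-x\rangle$, with $c>0$ so small that $|\ell|\le1/2$ on $X$. Then $\ell(x^0)=0$ and $\ell>0$ on $C_0\setminus\{x^0\}$.

Identify $C_0$ with $\{0,1\}^{\mathbb N}$ so that $x^0$ is the zero sequence. For $x\in C_0\setminus\{x^0\}$, let $\vartheta(x)$ be the sequence obtained by deleting the initial block $0\cdots01$. The map $\vartheta$ is continuous and takes every value in every neighborhood of $x^0$. Choose a $G_\delta$ set $B\subset[0,1]\times\{0,1\}^{\mathbb N}$ with projection $A$, and put
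$$G_\beta=\{x^0\}\cup\{x\in C_0\setminus\{x^0\}:\ (\beta,\vartheta(x))\in B\}.$$
If $\beta\notin A$, then $G_\beta=\{x^0\}$. If $\beta\in A$, then $x^0$ is a limit of other points of $G_\beta$.

Let $b(\beta)=(\beta,\beta^2)$, let $P$ be the convex hull of $b([0,1])$, and put
$$W=P\times X,\qquad C=b([0,1])\times C_0,\qquad G=\{(b(\beta),x):\ \beta\in[0,1],\ x\in G_\beta\}.$$
Then $C$ is a compact subset of $\mathrm{ext}\,W$. The set $G$ is the union of a closed set and a $G_\delta$ set, hence is a $G_\delta$ set. Take $H$ from Proposition 6.3 and put $H_\beta=H(b(\beta),\cdot)$. This function belongs to $\mathcal C$ and depends continuously on $\beta$. Finally, set
$$F_0(x,u,s)=s-\ell(x),\qquad\bar w=(x^0,0,0).$$

In each format we shall choose the lower level so that the feasible set $E_\beta$ of $(S)$ satisfies
$$G_\beta\times\{(0,0)\}\subset E_\beta\subset\{(x,u,s)\in X\times[0,1]^2:\ x\in G_\beta\ \text{or}\ s=1\}.\tag{6.4}$$
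This implies the conclusions. If $\beta\notin A$, every feasible point has $x=x^0$ or $s=1$, so $F_0\ge0$. If $\beta\in A$, the points $(x,0,0)$ with $x\in G_\beta\setminus\{x^0\}$ are feasible, have $F_0<0$ and accumulate at $\bar w$.

*Format a).* Take $f=(H_\beta,-u)$. Then (6.4) follows from Proposition 6.3.

*Format b).* Take $f=-u$ and $g=H_\beta$. The point $(0,0)$ is feasible for the follower, so $(\mathcal H)$ holds. Since $H\ge0$, every optimal response is efficient for (6.2). For $x\in G_\beta$, all feasible responses have $u=0$, so $(0,0)$ is optimal. This gives (6.4).

*Format c).* Carry out the construction with the auxiliary set
$$X'=\{(x_1,x_2):\ 0\le x_1\le1,\ x_1^2\le x_2\le2\}$$
in place of $X$, and with $C_0$ on the arc $x_2=x_1^2$. Let the leader choose $x_1$, and let the follower choose $(x_2,u,s)$ subject to $g=x_1^2-x_2\le0$. The choice $x_2=2$ gives the Slater condition.

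Let $N>0$ exceed the Lipschitz constant of $H$ on $W\times[0,1]^2$, and take
$$f=(\Phi_\beta,-u),\qquad\Phi_\beta=Nx_2+H_\beta.$$
On the feasible set, $\Phi_\beta$ increases strictly with $x_2$. Hence a response is efficient exactly when $x_2=x_1^2$ and $(u,s)$ is efficient for (6.2). This gives (6.4) with $X'$.

*Format d).* Keep the construction of c), let the follower choose $x_1$ as well, and take
$$f=(\Phi_\beta+3Nx_1,\ \Phi_\beta-3Nx_1,\ -u).$$
An efficient point is efficient in c) for its own value of $x_1$. This gives the second inclusion in (6.4).

For the first inclusion, let $x\in G_\beta$, and let $(x',u',s')$ be feasible and no worse than $(x,0,0)$. We have $\Phi_\beta(x,0,0)=Nx_1^2$ and $\Phi_\beta(x',u',s')\ge N(x_1')^2$. Therefore
$$(x_1')^2+3x_1'\le x_1^2+3x_1,\qquad(x_1')^2-3x_1'\le x_1^2-3x_1.$$
On $[0,1]$ these inequalities force $x_1'=x_1$. Efficiency in c) then shows that the two points have the same criterion values. □

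**Remark 6.5.** 1) The phenomenon does not come from a lack of solutions. Choose $N'$ such that $N'\ell\ge1$ on the sequences of $C_0$ that begin with $1$. For the convex objective $F_0=s-\min\{N'\ell,1\}$, the optimal value is attained for every $\beta$. It equals $-1$ on $A$ and $0$ off $A$.

2) With a vectorial upper level, a single problem suffices. In a), let the leader choose $(b,x)\in W$, and take $F=(b_1,-b_1,s-\ell(x))$. The point $(b(\beta),x^0,0,0)$ is efficient exactly when $\beta\notin A$. If $A$ is not Borel, the set of efficient solutions of this problem is not even analytic.

## 7. Existence of dual problems and of optimality conditions

The following notions are deliberately broad, so that their failure excludes as much as possible.

**Definition 7.1.** Let $\mathcal K\subset\mathbb D$ be a set of data satisfying $(\mathcal H)$.

i) $\mathcal K$ has *Borel values* if each $\mathrm{val}_\rho$ agrees on $\mathcal K$ with a Borel function on $\mathbb D$.

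ii) $\mathcal K$ has an *exact Borel dual* if, for each $\rho$, there are a Polish space $\Gamma$ and a Borel function $\Psi:\mathbb D\times\Gamma\to\overline{\mathbb R}$ such that $\mathrm{val}_\rho(D)=\sup_{\gamma\in\Gamma}\Psi(D,\gamma)$ for all $D\in\mathcal K$.

iii) A *Borel multiplier rule* is a Borel set $\mathcal R\subset\mathbb D\times\mathbb R^{p+q}\times\Gamma$, with $\Gamma$ Polish. A feasible point $w$ of $D$ satisfies the rule if $(D,w,\gamma)\in\mathcal R$ for some $\gamma$. The rule is *exact* on $\mathcal K$ if, for each $D\in\mathcal K$, it is satisfied precisely by the properly efficient solutions.

The multiplier $\gamma$ may be a vector, a sequence of vectors or a probability measure on a Polish space. A rule may impose countably many conditions on values, derivatives, conjugates and approximate subdifferentials of the data. Thus KKT systems and their sequential versions are covered. Conditions stated through tangent or normal cones to $\mathrm{Gr}(\mathcal M)$ itself are covered only when they are Borel.

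Borel functions are stable under pointwise limits and under countable infima and suprema. Failure of i) therefore excludes every regularization that recovers the values from Borel quantities by countably many such operations.

**Lemma 7.2.** *Extend $V_\rho$ to $\mathbb D$ by the same formula when $K\ne\emptyset$, and by $+\infty$ otherwise. Then $V_\rho$ is a Borel function.*

*Proof.* Fix $\omega=(\mu,x^*)$. By compactness of $X\times Y$, the functions
$$c(D)=\min_{(x,y)\in K}\big(\langle\mu,f(x,y)\rangle-\langle x^*,x\rangle\big),$$
$$e(D,t)=\min\{\sigma_\rho(F(x,y)):\ (x,y)\in K,\ \langle\mu,f(x,y)\rangle-\langle x^*,x\rangle\le t\}$$
are lower semicontinuous, with $\min\emptyset=+\infty$. On the closed set of data with $K\neq\emptyset$, we have $d_{n,\omega}=e(D,c(D)+\epsilon_n)$, which is Borel in $D$. The claim follows since $\Omega$ is countable. □

**Theorem 7.3** (Dichotomy). *For an admissible class $\mathcal C$, the following assertions are equivalent, where ii)–vii) are required for every format.*

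i) *Every member of $\mathcal C$ is faithfully convex.*

ii) *Every problem in $\mathbb D(\mathcal C)$ has a properly efficient solution.*

iii) *Whenever the components of $f(b,x,y)$ and $g(b,x,y)$ belong to $\mathcal C$ jointly in all variables, each function $b\mapsto\mathrm{val}_\rho(F,f(b,\cdot),g(b,\cdot))$ is continuous on the set of parameter vectors $b$ for which $(\mathcal H)$ holds.*

iv) *$\mathbb D(\mathcal C)$ has Borel values.*

v) *$\mathbb D(\mathcal C)$ has an exact Borel dual.*

vi) *Some Borel multiplier rule is exact on $\mathbb D(\mathcal C)$.*

vii) *Some Borel multiplier rule is necessary for proper efficiency and sufficient for local weak efficiency on $\mathbb D(\mathcal C)$.*

*If i) holds, Theorems 5.2 and 5.3 provide the dual and the rule. If i) fails, then ii)–vii) all fail in formats a) and b) of Theorem 6.4, for every $k$. If moreover $\mathcal C$ contains $t\mapsto t^2$, then iv)–vii) also fail in formats c) and d).*

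*Proof.* *Assume i).* Corollary 3.3 gives $(\mathcal L)$, and Theorem 3.4 gives ii).

Let $h(b,x,y)$ be faithfully convex. Its sections $h(b,\cdot)$ are faithfully convex, and Lemma 2.2 shows that $L(h(b,\cdot))$ does not depend on $b$. Hence Theorem 3.2 gives iii).

Theorem 5.2 and Lemma 7.2 give iv). They also give v), with $\Gamma=\mathbb N$ and $\Psi(D,n)=\inf_{\omega\in\Omega}d_{n,\omega}$.

The conditions of Theorem 5.3, taken with $\Omega$, say that $V_\rho(F-F(w),f,g)\ge0$ for some rational $\rho$. By Lemma 7.2 this is a Borel condition on $(D,w)$. This proves vi), which implies vii).

*Assume that i) fails.* Take a non-Borel analytic set $A$ and a path $(D_\beta)$ from Theorem 6.4. Since $A=\{\beta:\mathrm{val}_\rho(D_\beta)<0\}$, assertion iv) fails. In formats a) and b), the path consists of sections of jointly convex members of $\mathcal C$ at $b=(\beta,\beta^2)$. Hence iii) fails too.

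An exact Borel dual would give
$$[0,1]\setminus A=\{\beta:\ \exists(\gamma_n)\in\Gamma^{\mathbb N}\ \ \forall n\ge1,\ \Psi(D_\beta,\gamma_n)>-1/n\}.$$
The point $\bar w$ is properly efficient for $\beta\notin A$, and is not locally weakly efficient for $\beta\in A$. So a rule as in vii) would give
$$[0,1]\setminus A=\{\beta:\ \exists\gamma\in\Gamma,\ (D_\beta,\bar w,\gamma)\in\mathcal R\}.$$
Either identity makes $[0,1]\setminus A$ analytic, contrary to Theorem 2.6. Thus v), vi) and vii) fail.

Finally, keep the notation of the proof of Theorem 6.4, and apply Proposition 6.3 with $W=X$ and $G=C_0\setminus\{x^0\}$. Form the lower level as in a) or b), and let all components of $F$ equal $s+\ell(x)$. This function is positive on the feasible set. It tends to $0$ along the feasible points $(x,0,0)$ as $x\to x^0$ in $G$. Hence there is no efficient solution, and ii) fails. □

We return to the scalar lower level of [2]. We now allow all convex data and ask which sets $X$ permit a duality theory without the Slater condition.

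**Theorem 7.4** (Scalar lower level). *Let $X$ be nonempty, compact and convex. Consider the formats with this $X$ and with $r=1$, and let $\mathcal K$ be the set of all convex data satisfying $(\mathcal H)$.*

i) *If $\mathrm{ext}\,X$ is at most countable, then in every such format $\mathcal K$ has Borel values, an exact Borel dual and an exact Borel multiplier rule.*

ii) *If $\mathrm{ext}\,X$ is uncountable, then $\mathcal K$ has none of the three for $m=1$ and $Y=[0,1]^2$. This remains true if $F$ and $f$ are required to be affine and $g$ to be $C^\infty$.*

*Proof.* i) By Minkowski's theorem, $X$ is the union of the countably many polytopes $X_\nu$ spanned by nonempty finite subsets of $\mathrm{ext}\,X$. The lower level value function $v$ is convex and finite on $X_\nu$. It is therefore upper semicontinuous relative to $X_\nu$ [19, Theorem 10.2]. Since $\theta=f-v$, the problem with $X_\nu$ in place of $X$ satisfies $(\mathcal L)$.

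Let $V_\rho^\nu$ be the function $V_\rho$ of that problem. By Theorem 5.2, $\mathrm{val}_\rho=\inf_\nu V^\nu_\rho$ on $\mathcal K$, and the right side is Borel by Lemma 7.2. It also defines an exact Borel dual, with $\Gamma$ a single point. By Lemma 2.5, an exact rule is the following: for some rational $\rho$, we have $V^\nu_\rho(F-F(w),f,g)\ge0$ for all $\nu$.

ii) The $C^\infty$ convex functions form an admissible class with members that are not faithfully convex. Apply the proof of Theorem 7.3 to the path of format b), whose $F$ and $f$ are affine. □

We close with two applications. Let $(M_n)$ be a positive logarithmically convex sequence with $M_0=1$. The *Denjoy–Carleman class* $C\{M_n\}$ consists of the $C^\infty$ functions $h$ that satisfy, on each compact set, a bound $|\partial^\alpha h|\le R^{|\alpha|+1}M_{|\alpha|}$ for some $R$ and all multi-indices $\alpha$.

**Corollary 7.5.** *The convex members of $C\{M_n\}$ form an admissible class. It has the properties of Theorem 7.3 if and only if*
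$$\sum_nM_n/M_{n+1}=\infty.$$
*Thus these properties hold for real analytic convex data, and fail in every Gevrey class $M_n=(n!)^a$ with $a>1$.*

*Proof.* On a compact set, the functions $h\circ T_j$ of Definition 2.3 satisfy the required derivative bounds with a constant independent of $j$. Summing these bounds gives admissibility.

If the series diverges, the Denjoy–Carleman theorem [15, Theorem 1.3.8] says that a function of one variable in the class that vanishes on an interval vanishes identically. Apply this to the restriction of a convex member to a line, minus an affine function. It follows that every convex member is faithfully convex.

If the series converges, the class contains a nonzero, nonnegative, compactly supported function on $\mathbb R$ [15, Theorem 1.3.5]. Integrate it twice from $-\infty$. The result is convex, vanishes on a half-line and is not affine. It belongs to the class because $M_{n-2}\le M_n/M_1^2$. □

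For the second application, let $\varphi:\mathbb R\to\mathbb R$ be a convex loss that is not affine. Take $m=0$ and
$$f_i(w)=f_i^0(w)+\mathbb E\,\varphi(\zeta_i(w)),\qquad i=1,\dots,r.$$
Here $F$ and the affine functions $f_i^0$ are known. The random affine map $\zeta=(\zeta_1,\dots,\zeta_r)$ has bounded coefficients, and its law is observed through independent samples. For strictly convex criteria and no leader variable, the convergence of sample average approximations was studied in [7].

**Corollary 7.6.** i) *If $\varphi$ is strictly convex, the values $\mathrm{val}_\rho$ of the sample average problems converge almost surely to the true value.*

ii) *Otherwise there are a format with $p=q=r=2$ and affine $F,f_1^0,f_2^0$ for which no sequence of Borel estimators converges in probability to $\mathrm{val}_\rho$ for all such laws. This applies to the hinge, absolute value and Huber losses.*

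*Proof.* i) Suppose that $f_i$ is affine on a nondegenerate segment with direction $d$. By strict convexity of $\varphi$, the linear part of $\zeta_i$ vanishes at $d$ almost surely. Hence $f_i$ is faithfully convex. If $f_i$ is constant along $d$, then so is $f_i^0$.

Applying this to a basis of $L(f_i)$ shows that, almost surely, the sample average criteria satisfy $L(f_i)\subset L(f_i^n)$ for all $n$. By the strong law of large numbers, $f_i^n\to f_i$ almost surely on a countable dense set. The convergence is then locally uniform [19, Theorem 10.8], and Theorem 3.2 applies.

ii) Obtain $\chi$ from $\varphi$ as in Lemma 6.1. Use format a) of Theorem 6.4, with $X$ a disk and $A$ not Borel. By (6.3),
$$H_\beta(w)=f_1^0(w)+\sum_{j\ge0}2^{-j-1}\varphi(T_{j,\beta}(w))+c(\beta).$$
Here $f_1^0$ is affine and independent of $\beta$. The affine functions $T_{j,\beta}$ have uniformly bounded coefficients and depend continuously on $\beta$. The constant $c(\beta)$ does not affect $\mathcal M$.

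Let $\zeta_1=T_{j,\beta}$ with probability $2^{-j-1}$, and put $\zeta_2=0$ and $f_2^0=-u$. For a Borel estimator $\hat v_n$ based on $n$ samples, the function $\beta\mapsto\mathbb E_\beta\arctan\hat v_n$ is a convergent series of Borel functions. Consistency would make $\beta\mapsto\arctan\mathrm{val}_\rho(D_\beta)$ a pointwise limit of Borel functions. Then $A$ would be Borel, a contradiction. □

## 8. Conclusion

Among admissible classes of convex lower level data, the extension to two vectorial levels proposed in [2] succeeds exactly for the faithfully convex ones. For these classes, regularization, scalarization and conjugate duality characterize proper efficiency without a constraint qualification. For every other admissible class, all Borel duals and all Borel multiplier rules fail to be exact. With a scalar lower level, arbitrary convex data and no Slater condition, the corresponding dividing line is the countability of the extreme points of $X$.

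The negative results concern Pareto efficient responses and use countable mixtures. They make no assertion about weakly efficient responses under the Slater condition, or about classes that are not closed under such mixtures, such as the semialgebraic convex functions.

## References

[1] A. Aboussoror, S. Adly and F. E. Saissi, *An extended Fenchel–Lagrange duality approach and optimality conditions for strong bilevel programming problems*, SIAM J. Optim. **27** (2017), 1230–1255.

[2] A. Aboussoror, S. Adly and F. E. Saissi, *Optimality conditions for strong semivectorial bilevel programming problems via a conjugate duality*, Pure Appl. Funct. Anal. **4** (2019), 151–176.

[3] B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer, *Non-Linear Parametric Optimization*, Akademie-Verlag, Berlin, 1982.

[4] H. P. Benson, *Existence of efficient solutions for vector maximization problems*, J. Optim. Theory Appl. **26** (1978), 569–580.

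[5] H. P. Benson and E. Sun, *New closedness results for efficient sets in multiple objective mathematical programming*, J. Math. Anal. Appl. **238** (1999), 277–296.

[6] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372.

[7] H. Bonnel and J. Collonge, *Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem*, J. Optim. Theory Appl. **162** (2014), 405–427.

[8] H. Bonnel and J. Morgan, *Semivectorial bilevel optimization problem: penalty approach*, J. Optim. Theory Appl. **131** (2006), 365–382.

[9] R. I. Boţ and G. Wanka, *Duality for multiobjective optimization problems with convex objective functions and D.C. constraints*, J. Math. Anal. Appl. **315** (2006), 526–543.

[10] E. U. Choo and D. R. Atkins, *Proper efficiency in nonconvex multicriteria programming*, Math. Oper. Res. **8** (1983), 467–470.

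[11] S. Dempe, N. Gadhi and A. B. Zemkoho, *New optimality conditions for the semivectorial bilevel optimization problem*, J. Optim. Theory Appl. **157** (2013), 54–74.

[12] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.

[13] J.-B. Hiriart-Urruty, *From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality*, in: Nonsmooth Optimization and Related Topics, Plenum, New York, 1989, pp. 219–239.

[14] D. Hoff and P. Mehlitz, *Notes on the value function approach to multiobjective bilevel optimization*, Optimization **73** (2024).

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, Berlin, 1990.

[16] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[17] L. Lafhim and A. Zemkoho, *Extension of the value function reformulation to multiobjective bilevel optimization*, arXiv:2111.07522.

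[18] J. Philip, *Algorithms for the vector maximization problem*, Math. Programming **2** (1972), 207–229.

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[20] R. T. Rockafellar, *Ordinary convex programs without a duality gap*, J. Optim. Theory Appl. **7** (1971), 143–148.

[21] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.
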